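# Sharp Events-per-Variable Bounds for Doubly Robust Linear Fitting of Relative Contrasts

Claude

*Autonomous unpublished manuscript*

## Abstract

Liang and Yu (2020) estimate a relative treatment contrast by minimizing a convex doubly robust loss, starting from a linear fit. With many covariates this fit may not exist. In this paper, we determine how many events per variable it needs when the covariates are only assumed to be in general position. Let $A$ bound the absolute log odds of treatment among patients with an event. As the dimension grows, more than $1+\cosh A$ events per variable give a unique minimizer with probability tending to one, for every such design and any nuisance estimates. For binary outcomes this constant is sharp, even when the nuisance functions are known. With fewer than two events per variable, a binary outcome and fixed working models whose main effect is at most one, every convex doubly robust loss fails for every such design. The main tool is a bound, with the best possible exponential rate, on the probability that independent noisy labels are linearly separable. It also gives the sharp design-free threshold for existence of the logistic maximum likelihood estimate when the log odds are bounded by $A$. That threshold is $1+\cosh A$ observations per variable, whereas the classical counting argument gives $1+e^A$.

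## 1 Introduction

Treatment benefit is often reported as a ratio of mean outcomes, and individualized versions of this ratio can be used to prioritize patients (Yadlowsky et al., 2020). Let $X\in\mathbb R^p$ be the covariates, $T\in\{-1,1\}$ the treatment and $Y\ge0$ the outcome. Write $\mu_t(X)=E(Y\mid X,T=t)$, $\pi_t(X)=pr(T=t\mid X)$ and $S=\mu_1+\mu_{-1}$. Under the usual causal conditions, $\theta=\log(\mu_1/\mu_{-1})$ is a relative contrast between potential outcomes. Liang and Yu (2020) showed that $\theta$ minimizes the expectation of

$$
\ell(f)=\tilde\pi_T^{-1}\big\{Ye^{-Tf}+T(\tilde S-Y)f\big\}\tag{1}
$$

whenever one of the working models $\tilde\pi$ and $\tilde S$ is correct. This loss is convex, which is not automatic for doubly robust losses on the ratio scale (van der Laan et al., 2024). Their algorithm begins by minimizing it over linear functions. Their theory keeps $p$ fixed, and they list high dimensional covariates as future work.

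An obstacle to this extension is that (1) is linear in $f$ when $Y=0$. The empirical loss can therefore be unbounded below. Logistic regression has a related difficulty, since its maximum likelihood estimate does not exist when the labels are linearly separable (Albert and Anderson, 1984). Candès and Sur (2020) found the exact phase transition for Gaussian covariates, and Tang and Ye (2020) extended it to elliptical ones. Koriyama and Bellec (2025) treated other strictly convex losses under Gaussian designs. Chardon et al. (2024) obtained thresholds up to constants under regularity conditions on the design.

Less is known for arbitrary designs. For fair labels, $m$ points in general position become separable at $p=m/2$ (Wendel, 1962; Cover, 1965). A label with success probability in $[\eta,1-\eta]$ can be generated so that it is a fair coin with probability $2\eta$. Cover's formula therefore rules out separation when $p<\eta m$. The depth bound of Hayakawa et al. (2023) gives the same order. To our knowledge, the sharp constant was not known for any $\eta<1/2$.

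We show that the sharp condition is $p<2\eta(1-\eta)m$. Polynomial designs attain it, and they also attain the exponential rate of our bound. We then apply this result to (1). Call a patient with $Y>0$ an *event*. We find the exact number of events per variable that suffices for all designs in general position, and, for binary outcomes, the exact number below which none of them works.

The proof borrows two devices from discrete geometry. One is to sample constraints and count optimal vertices (Clarkson and Shor, 1989; Clarkson, 1993). The other is to reverse the objective, as in the proof of the upper bound theorem for polytopes (McMullen, 1970). Mulmuley (1993) and Wagner (2006) developed such arguments to count the vertices of an arrangement that violate few constraints. We interpolate between the two resulting inequalities to bound the probability of separation. For the impossibility result, we use a theorem of Wagner and Welzl (2001).

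## 2 Convex doubly robust losses

We first show that, for binary outcomes, nothing is gained by looking for another convex loss with the same robustness. Fix a covariate value and working values $\tilde\pi_1\in(0,1)$ and $\tilde S\in(0,1]$. A *convex loss* consists of four finite convex functions $\ell_{t,y}(f)$, where $t=\pm1$ and $y=0,1$.

The law of $(T,Y)$ is determined by $\pi_1\in(0,1)$, $S\in(0,1]$ and $\theta\in\mathbb R$ through $\mu_t=S/(1+e^{-t\theta})$. Call the loss *doubly robust* if $\theta$ is the unique minimizer of $E\,\ell_{T,Y}(f)$ whenever $\pi_1=\tilde\pi_1$ or $S=\tilde S$.

**Theorem 1.** *Every convex doubly robust loss for a binary outcome is a positive multiple of (1), up to terms that do not depend on $f$.*

All proofs are in the Supplemental Materials. The multiple may depend on the covariates. Given independent copies $(X_i,T_i,Y_i)$, $i=1,\dots,n$, we therefore study

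$$
L_n(b)=\sum_{i=1}^n w_i\big\{Y_ie^{-T_iX_i^\top b}+T_i(\tilde S_i-Y_i)X_i^\top b\big\},\qquad w_i=\frac{c(X_i)}{\tilde\pi_{T_i}(X_i)}>0,\tag{2}
$$

where $\tilde S_i=\tilde S(X_i)$. The choice $c=1$ gives the linear fit of Liang and Yu. The vector $X$ may contain an intercept and basis expansions. We do not assume that $\theta$ is linear.

Two features of the population govern this fit. They are the event rate $\varrho=pr(Y>0)$ and the treatment probability among events, $q(X)=pr(T=1\mid X,Y>0)$. For a binary outcome,

$$
\operatorname{logit}q(X)=\theta(X)+\operatorname{logit}\pi_1(X).
$$

In a balanced trial, a bound on $|\operatorname{logit}q|$ is thus a bound on the log risk ratio.

## 3 Separation of noisy labels

Vectors $v_1,\dots,v_m\in\mathbb R^p$ are in *general position* if any $p$ or fewer of them are linearly independent. A sign vector $\epsilon\in\{-1,1\}^m$ is *separable* if some $b\ne0$ satisfies $\epsilon_iv_i^\top b\ge0$ for all $i$.

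For $0<\eta\le1/2$, $z>0$ and $\lambda>0$, define

$$
\Lambda(z)=\tfrac12+\tfrac12\big\{1-4\eta(1-\eta)(1-z^2)\big\}^{1/2},
$$

$$
g_\lambda(q)=2q(1-q)-\lambda\,\mathrm{KL}\big(q\,\|\operatorname{expit}\{(2q-1)/\lambda\}\big).
$$

Here KL is the Kullback–Leibler divergence between Bernoulli laws, and expit is the inverse of logit.

**Theorem 2.** *Let $v_1,\dots,v_m$ be fixed vectors in general position. Let the $\epsilon_i$ be independent with $q_i=pr(\epsilon_i=1)$, and let $P_{\rm sep}$ be the probability that $\epsilon$ is separable.*

*(a) If $\eta\le q_i\le1-\eta$ for all $i$, then*

$$
P_{\rm sep}\le2p\,z^{1-p}\Lambda(z)^m\qquad(0<z\le1).\tag{3}
$$

*In particular, if $p\le\sigma=2\eta(1-\eta)m$, then $P_{\rm sep}\le2p\exp\{-(\sigma-p)^2/(4\sigma)\}$.*

*(b) Let $v_i=(1,u_i,\dots,u_i^{p-1})^\top$ with distinct $u_i$, let $q_i=1-\eta$, and let $m\to\infty$ with $p/m\to\kappa>0$. If $\kappa>2\eta(1-\eta)$, then $P_{\rm sep}\to1$. If $\kappa<2\eta(1-\eta)$, then*

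$$
m^{-1}\log P_{\rm sep}\to\inf_{0<z\le1}\{\log\Lambda(z)-\kappa\log z\}.
$$

*(c) For arbitrary $q_i$, put $G=\sum_i\max\{g_\lambda(q_i),0\}$. If $p\le G$, then $P_{\rm sep}\le2p\exp\{-c_\lambda(G-p)^2/m\}$, where $c_\lambda>0$ depends only on $\lambda$.*

Part (b) shows that neither the threshold nor the exponential rate in (a) can be improved. The constant has a simple meaning in this example. Labels on a line can be separated by a polynomial whose degree is their number of sign changes, and this number is about $2\eta(1-\eta)m$. Part (a) says that no design in general position does appreciably better. Part (c) makes use of unequal probabilities and needs no overlap condition.

Let $\eta=1/(1+e^A)$, so that $2\eta(1-\eta)=1/(1+\cosh A)$. The criterion of Albert and Anderson (1984) then gives the following consequence of (a) and (b).

**Corollary 1.** *Consider logistic regression with $m$ independent responses whose true log odds lie in $[-A,A]$. Let $p\to\infty$ and $m/p\to\nu$. If $\nu>1+\cosh A$, the maximum likelihood estimate exists with probability tending to one for every design in general position. If $0<\nu<1+\cosh A$, this probability tends to zero for a correctly specified polynomial design.*

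## 4 Theoretical properties of the linear fit

We use the following conditions. The distribution of the data may change with $n$.

**(C.1)** $pr(X^\top b=0)=0$ for every $b\neq0$.

**(C.2)** $|\operatorname{logit}q(X)|\le A$ almost surely.

**(C.3)** $Y$ is binary, $0<\tilde S\le1$, and $c$, $\tilde\pi$ and $\tilde S$ are fixed functions or are estimated from a separate sample.

Condition (C.1) puts the sample in general position almost surely. It imposes no moment or conditioning assumption. For binary outcomes, (C.2) follows from positivity and a bounded contrast. Condition (C.3) allows the sample splitting of Liang and Yu. It allows $\tilde S=S$ if, for example, both risks are at most $1/2$.

The first result holds for any nonnegative outcome.

**Theorem 3.** *Assume (C.1). Let the $w_i>0$ and $\tilde S_i$ be arbitrary, possibly depending on the whole sample.*

*(a) If (C.2) holds and $p\le\sigma=n\varrho/(1+\cosh A)$, then $L_n$ has a unique minimizer with probability at least $1-2p\exp\{-(\sigma-p)^2/(4\sigma)\}$.*

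*(b) Without (C.2), $L_n$ has a unique minimizer with probability tending to one if, for some fixed $\lambda>0$,*

$$
\liminf_{n\to\infty}\Big(E\big[1\{Y>0\}\max\{g_\lambda(q(X)),0\}\big]-p/n\Big)>0.
$$

The converse needs an argument, because the linear terms in (2) can produce a minimizer even when the events are separable. The next theorem gives a design in which they do not.

Let $F$ be a continuous distribution on $[0,1/4]$. Draw $U$ from $F$ with probability $1-n^{-1/2}$, and from the uniform distribution on $[3/4,1]$ otherwise. Put $X=(1,U,\dots,U^{p-1})^\top$. This design has bounded covariates and satisfies (C.1).

**Theorem 4.** *In this design, let $Y$ be binary. Suppose that the law of $(T,Y)$ given $U$ does not depend on $n$, that its four probabilities are bounded away from zero, and that $q$ has bounded variation in $U$. Suppose that $K^{-1}\le w_i,\tilde S_i\le K$ for a fixed $K$. If*

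$$
p/n\to\kappa>\kappa_0=2E_F\big[Y\,q(U)\{1-q(U)\}\big],
$$

*then $\inf_bL_n(b)=-\infty$ with probability tending to one.*

For example, fix $0<\varrho<1/2$, $\eta=1/(1+e^A)$ and a small $a>0$. Set

$$
\operatorname{logit}\pi_1=A-aU,\qquad\mu_1=\varrho(1-\eta)/\pi_1,\qquad\mu_{-1}=\varrho\eta/\pi_{-1}.
$$

Then $\theta=aU$, so both the linear model and the monotone single index model of Liang and Yu are correct. Also $S<1$, $q=1-\eta$ and $\kappa_0=\varrho/(1+\cosh A)$. The threshold in Theorem 3(a) is therefore sharp even when both true nuisance functions are used. A balanced trial with $\theta\equiv A$ and $S=2\varrho$ gives the same threshold.

With still fewer events, the failure occurs for every design and every choice of weights.

**Theorem 5.** *Under (C.1) and (C.3), with $p\ge2$,*

$$
pr(L_n\text{ has a unique minimizer})\le pr\{\mathrm{Bin}(n,\varrho/2)\ge p-1\}.
$$

By Theorem 1, this bound covers all convex doubly robust losses. Theorems 3–5 together give the following.

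**Corollary 2.** *Assume (C.1)–(C.3), and let $p\to\infty$ with $n\varrho/p\to\nu$. The probability that $L_n$ has a unique minimizer tends to one if $\nu>1+\cosh A$, and to zero if $\nu<2$. Neither constant can be improved under these conditions.*

The second constant is sharp because (C.2) allows $q\equiv1/2$, to which Theorem 3(a) applies with $A=0$. In a balanced trial with no treatment effect, the transition is thus at exactly two events per variable for every design satisfying (C.1).

## 5 Numerical illustration

Table 1 evaluates the bounds for a binary outcome in a balanced trial whose risk ratios lie between $e^{-A}$ and $e^A$. The improvement over Cover's formula approaches a factor of two as $A$ grows.

**Table 1.** Events per variable above which the linear fit exists asymptotically for all designs in general position.

| Largest risk ratio $e^A$ | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
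| Sharp threshold, $1+\cosh A$ | 2 | 2.25 | 2.67 | 3.60 | 6.05 |
| From Cover's formula, $1+e^A$ | 2 | 3 | 4 | 6 | 11 |

When $q$ varies across patients, Theorem 3(b) credits each event with $\max\{g_\lambda(q),0\}$ dimensions. Theorem 4 shows that no design-free bound can credit more than $2q(1-q)$. For $\lambda=(1-2\eta)/\operatorname{logit}(1-\eta)$, the two agree at $q=\eta$, $1/2$ and $1-\eta$. Table 2 shows that a single $\lambda$ keeps them close over a wide range.

**Table 2.** Dimensions per event, as a function of $q$.

| $q$ | 0.5 | 0.6 | 0.7 | 0.8 | 0.9 | 0.95 |
|---|---|---|---|---|---|---|
| Upper limit, $2q(1-q)$ | 0.5000 | 0.4800 | 0.4200 | 0.3200 | 0.1800 | 0.0950 |
| Guarantee, $g_{0.4}(q)$ | 0.5000 | 0.4796 | 0.4190 | 0.3196 | 0.1793 | 0.0893 |
| From Cover's formula, $1-q$ | 0.5000 | 0.4000 | 0.3000 | 0.2000 | 0.1000 | 0.0500 |

## 6 Conclusion

We determined how far the unpenalized linear fit of the doubly robust loss extends to growing dimension. Under (C.1)–(C.3), it asymptotically exists above $1+\cosh A$ events per variable and fails below two. Between these values, the answer depends on the distribution.

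These results concern existence and say nothing about accuracy. They do not cover penalized fits or the constrained spline step of Liang and Yu. Condition (C.1) also excludes many discrete designs, in which one rare indicator can cause separation.

One question remains open. We have not determined whether $g_\lambda(q)$ can be replaced by $2q(1-q)$ in Theorem 2(c). A positive answer would make polynomial designs extremal for every profile of probabilities.

## Supplemental Materials

### S1 Proof of Theorem 1

All four functions are differentiable outside a countable set. At every other $\theta$, if $\pi=\tilde\pi$ or $S=\tilde S$, then

$$
\sum_t\pi_t\big\{\mu_t\ell'_{t,1}(\theta)+(1-\mu_t)\ell'_{t,0}(\theta)\big\}=0.
$$

Take $\pi=\tilde\pi$ and let $S\to0$. This gives $\sum_t\tilde\pi_t\ell'_{t,0}(\theta)=0$. Both derivatives are nondecreasing, so both are constant. Hence $\ell'_{t,0}=ct\tilde S/\tilde\pi_t$ for some real $c$.

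Next take $S=\tilde S$. Since $\pi$ is arbitrary, each expression in braces vanishes. Therefore

$$
\ell'_{t,1}(\theta)=(1-\mu_t^{-1})\ell'_{t,0}=ct\,\tilde\pi_t^{-1}\big(\tilde S-1-e^{-t\theta}\big).
$$

These are $c$ times the derivatives of (1), and integration gives the stated form. Convexity forces $c\ge0$, and uniqueness of the minimizer excludes $c=0$. ∎

### S2 A counting lemma

**Lemma 1.** *Let $v_1,\dots,v_m$ be in general position, and let the $\epsilon_i$ be independent with $P_i(s)=pr(\epsilon_i=s)$. Let $z\in(0,1]$, $\xi\in[0,1]$, $\Lambda_i>0$ and $a_i(s),a_i'(s)\in[0,1]$ satisfy, for all $i$ and $s=\pm1$,*

$$
zP_i(s)\le\Lambda_i\,a_i(s)^{1-\xi}\,a_i'(-s)^{\xi},\qquad
P_i(s)\le\Lambda_i\{1-a_i(-s)\}^{1-\xi}\{1-a_i'(-s)\}^{\xi}.\tag{4}
$$

*Then $P_{\rm sep}\le2p\,z^{1-p}\prod_i\Lambda_i$.*

*Proof.* **Step 1: classes of separable labels.** Write $v^{[d]}$ for the first $d$ coordinates of $v$. An invertible linear transformation of the $v_i$ does not affect separability. After such a transformation, we may assume that $v_1^{[d]},\dots,v_m^{[d]}$ are in general position for every $d\le p$. Indeed, this only requires finitely many nonzero polynomials in the entries of the transformation not to vanish.

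For a separable $\epsilon$, let $d$ be the least integer such that the system $\epsilon_ib^\top v_i^{[d]}\ge0$, $i\le m$, has a nonzero solution $b\in\mathbb R^d$. By minimality, every nonzero solution has $b_d\neq0$. Choose one and scale it so that $b_d=\varsigma\in\{-1,1\}$. This divides the separable labels into at most $2p$ classes $(d,\varsigma)$.

Fix a nonempty class $\mathcal E$ and put $r=d-1$. It suffices to show that $pr(\epsilon\in\mathcal E)\le z^{-r}\prod_i\Lambda_i$.

**Step 2: a vertex for each label.** For $y\in\mathbb R^r$, let $F_i(y)=(y^\top,\varsigma)\,v_i^{[d]}$. By general position, at most $r$ of the $F_i$ vanish at any point. For $\epsilon\in\mathcal E$, the set

$$
Q_\epsilon=\{y:\epsilon_iF_i(y)\ge0\text{ for all }i\}
$$

is nonempty. It is bounded, because a recession direction would give a nonzero solution with $b_d=0$.

Fix $\omega\in\mathbb R^r$ outside the span of every $r-1$ of the $v_i^{[r]}$. Let $y_\epsilon$ be a vertex of $Q_\epsilon$ that minimizes $\omega^\top y$. The set $B_\epsilon=\{i:F_i(y_\epsilon)=0\}$ has exactly $r$ elements, and $y_\epsilon$ is the only common zero of these $F_i$. Linear programming duality gives

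$$
\omega^\top(y-y_\epsilon)=\sum_{i\in B_\epsilon}\gamma_i\,\epsilon_iF_i(y)\qquad\text{for all }y,\tag{5}
$$

with $\gamma_i\ge0$. By the choice of $\omega$, every $\gamma_i$ is positive. When $r=0$, the space is a single point, $B_\epsilon$ is empty, and these statements are trivial.

The point $y_\epsilon$ determines $\epsilon$. Outside $B_\epsilon$, $\epsilon_i$ is the sign of $F_i(y_\epsilon)$. On $B_\epsilon$, it is the sign of the $i$th coefficient of $\omega$ in the basis $\{v_i^{[r]}:i\in B_\epsilon\}$.

**Step 3: two families of disjoint events.** Form a random linear program. Independently for each $i$ and each $s=\pm1$, include the constraint $sF_i(y)\ge0$ with probability $a_i(s)$. Call this constraint $(i,s)$. Both constraints with the same $i$ may be included.

For fixed $\epsilon\in\mathcal E$, consider the event that $(i,\epsilon_i)$ is included for all $i\in B_\epsilon$, and $(i,-\epsilon_i)$ is excluded for all $i\notin B_\epsilon$. Its probability is

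$$
M_\epsilon=\prod_{i\in B_\epsilon}a_i(\epsilon_i)\prod_{i\notin B_\epsilon}\{1-a_i(-\epsilon_i)\}.
$$

On this event $y_\epsilon$ is feasible. By (5), it is the unique *minimizer* of $\omega^\top y$. The points $y_\epsilon$ are distinct, so these events are disjoint and $\sum_{\mathcal E}M_\epsilon\le1$.

Now sample with the probabilities $a_i'(s)$. Consider the event that $(i,-\epsilon_i)$ is included for all $i\in B_\epsilon$ and excluded for all $i\notin B_\epsilon$. Its probability is

$$
M'_\epsilon=\prod_{i\in B_\epsilon}a'_i(-\epsilon_i)\prod_{i\notin B_\epsilon}\{1-a'_i(-\epsilon_i)\}.
$$

Again $y_\epsilon$ is feasible. By (5), it is now the unique *maximizer* of $\omega^\top y$. Hence $\sum_{\mathcal E}M'_\epsilon\le1$.

**Step 4: interpolation.** Apply the first inequality in (4) on $B_\epsilon$ and the second outside it. This gives

$$
z^r\prod_iP_i(\epsilon_i)\le M_\epsilon^{1-\xi}(M_\epsilon')^{\xi}\prod_i\Lambda_i\le\{(1-\xi)M_\epsilon+\xi M'_\epsilon\}\prod_i\Lambda_i.
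$$

Summing over $\mathcal E$ completes the proof. ∎

### S3 Proof of Theorem 2

**(a)** The probability $P_{\rm sep}$ is affine in each $q_i$, so we may assume that $q_i\in\{\eta,1-\eta\}$. Replacing $(v_i,\epsilon_i)$ by $(-v_i,-\epsilon_i)$ where necessary, we may assume that all $q_i$ equal $\alpha=1-\eta$. The number $\Lambda=\Lambda(z)$ satisfies

$$
(\Lambda-\alpha)(\Lambda-\eta)=z^2\alpha\eta,\qquad\alpha<\Lambda\le1.\tag{6}
$$

In Lemma 1, take $\Lambda_i=\Lambda$ and

$$
a_i(1)=a_i'(1)=1-\eta/\Lambda,\qquad a_i(-1)=a_i'(-1)=1-\alpha/\Lambda.
$$

The second condition in (4) holds with equality for every $\xi$. The first becomes

$$
z\alpha\le(\Lambda-\eta)^{1-\xi}(\Lambda-\alpha)^\xi,\qquad z\eta\le(\Lambda-\alpha)^{1-\xi}(\Lambda-\eta)^\xi.
$$

By (6), the two left sides and the two right sides have the same product. Both inequalities are therefore equalities if

$$
\frac\alpha\eta=\Big(\frac{\Lambda-\eta}{\Lambda-\alpha}\Big)^{1-2\xi}.
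$$

Since $\Lambda\le1=\alpha+\eta$, we have $1\le\alpha/\eta\le(\Lambda-\eta)/(\Lambda-\alpha)$. A solution $\xi\in[0,1/2]$ thus exists, and (3) follows.

For the second claim, $\sqrt{1-x}\le1-x/2$ gives

$$
\Lambda(z)\le1-\eta(1-\eta)(1-z^2).\tag{7}
$$

Hence

$$
P_{\rm sep}\le2p\,z^{-p}\exp\{-\sigma(1-z^2)/2\}.\tag{8}
$$

Take $z^2=x=p/\sigma$ and use $1-x+x\log x\ge(1-x)^2/2$ for $0<x\le1$.

**(b)** Order the $u_i$, and let $R$ be the number of sign changes in $\epsilon$. If $R\le p-1$, a polynomial with one root in each sign change separates the labels. Since $ER=2\alpha\eta(m-1)$ and $\operatorname{var}R\le m$, the first claim follows.

The function $Ez^R$ is computed from powers of the positive matrix

$$
\begin{pmatrix}\alpha&z\eta\\z\alpha&\eta\end{pmatrix},
$$

whose largest eigenvalue is $\Lambda(z)$. Thus $m^{-1}\log Ez^R\to\log\Lambda(z)$ for all $z>0$. This limit is finite and differentiable in $\log z$. By the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6), $R/m$ satisfies a large deviation principle with rate

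$$
I(x)=\sup_{z>0}\{x\log z-\log\Lambda(z)\}.
$$

This function is convex and finite on $[0,1]$, and so is continuous on $(0,1)$. For $\kappa<2\alpha\eta=\Lambda'(1)$, the supremum may be restricted to $z\le1$. Therefore $\liminf m^{-1}\log pr(R\le p-1)\ge-I(\kappa)$. Inequality (3) gives the matching upper bound.

**(c)** Discard the points with $g_\lambda(q_i)<0$. This can only increase $P_{\rm sep}$. For $\tau>0$, put $z=e^{-\tau/\lambda}$ and $\xi=\tau/(1+\tau)$. Suppressing the index $i$, define

$$
D_s=\{zP(s)\}^{1+\tau}+P(-s)^{1+\tau},\qquad Z=D_1^{1/\tau}+D_{-1}^{1/\tau},
$$

$$
a(s)=\frac{\{zP(s)\}^{1+\tau}}{D_s},\qquad a'(-s)=\frac{D_s^{1/\tau}}Z,\qquad\Lambda_i=Z^\xi.
$$

Then $1-a(-s)=P(s)^{1+\tau}/D_{-s}$ and $1-a'(-s)=D_{-s}^{1/\tau}/Z$. Both conditions in (4) hold with equality.

Let $H$ be the binary entropy in natural units. Expanding the divergence in the definition of $g_\lambda$ gives

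$$
g_\lambda(q)/\lambda=H(q)-\log\big\{e^{-q/\lambda}+e^{-(1-q)/\lambda}\big\}.
$$

Uniformly in $x\in[0,1]$, we have $x^{1+\tau}=x+\tau x\log x+O(\tau^2)$. It follows that

$$
D_s=1-\tau\{H(q_i)+P(s)/\lambda\}+O(\tau^2),\qquad\log\Lambda_i=-\tau g_\lambda(q_i)/\lambda+O(\tau^2),
$$

uniformly in $q_i$. Lemma 1 now gives

$$
P_{\rm sep}\le2p\exp\{-\tau(G-p)/\lambda+C\tau^2m\}\qquad(0<\tau\le\tau_0),
$$

where $C$ and $\tau_0$ depend only on $\lambda$. The claim is trivial if $G=p$. Otherwise take $\tau=(G-p)/(2C\lambda m)$. Since $G\le m/2$, enlarging $C$ ensures that $\tau\le\tau_0$. ∎

### S4 Proof of Theorem 3

Suppose that the treatments of the events are not separable by their covariates. Then for every $b\ne0$, some event has $T_iX_i^\top b<0$. Thus $L_n$ tends to infinity along every ray from the origin, whatever its linear terms are. A finite convex function with this property has a minimizer. The covariates of the events also span $\mathbb R^p$, so $L_n$ is strictly convex and the minimizer is unique.

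Condition on all $X_i$ and all $1\{Y_i>0\}$. By (C.1), the covariates of the $m$ events are almost surely in general position. Their treatments are independent with probabilities $q(X_i)$.

For (a), apply (3) with $\eta=1/(1+e^A)$ and average over $m\sim\mathrm{Bin}(n,\varrho)$. By (7),

$$
E\Lambda(z)^m=\{1-\varrho+\varrho\Lambda(z)\}^n\le\exp\{-\sigma(1-z^2)/2\}.
$$

This is (8) with the present $\sigma$, and the same choice of $z$ applies.

For (b), the sum $G$ of Theorem 2(c) has $n$ independent terms in $[0,1/2]$, counting non-events as zero. For some $\delta>0$, Chebyshev's inequality gives $G-p\ge\delta n$ with probability tending to one. The conditional probability of separation is then at most $2n\exp(-c_\lambda\delta^2n)$. ∎

### S5 Proof of Theorem 4

Call a patient *inner* if $U_i\le1/4$, and *outer* otherwise. Order the inner events by $U_i$, and let $q_1,q_2,\dots$ be their values of $q$. Let $R$ be the number of sign changes in their treatments. Given all $(U_i,Y_i)$, the variance of $R$ is at most $n$, and its mean is

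$$
\sum_l\big\{q_l(1-q_l)+q_{l+1}(1-q_{l+1})+(q_l-q_{l+1})^2\big\}=2\sum_lq_l(1-q_l)+O(1).
$$

The last step uses bounded variation. Hence $R/n\to\kappa_0>0$ in probability.

With probability tending to one, there are $k\le2\sqrt n$ outer patients, their values of $U$ differ by at least $n^{-2}$, and one of them, say $j$, has $Y_j=0$. We work on this event.

Choose $f_0(u)=\pm\prod_{l=1}^R(u-r_l)$, with all $r_l\in[0,1/4]$, so that $T_if_0(U_i)>0$ for every inner event. Put

$$
f_1(u)=f_0(u)\prod_{i\text{ outer},\,i\ne j}(U_i-u).
$$

Let $f$ be whichever of $f_1(u)$ and $(1/2-u)f_1(u)$ satisfies $T_jf(U_j)<0$. Its degree is at most $R+k$, which is less than $p$ with probability tending to one. Thus $f(U)=X^\top b$ for some $b$.

The additional factors are positive on $[0,1/4]$, and $f$ vanishes at all outer patients other than $j$. Therefore $T_if(U_i)\ge0$ for every event. The exponential terms of $L_n(xb)$ then stay bounded as $x\to\infty$.

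For inner patients $|f(U_i)|\le4^{-R}$, whereas $|f(U_j)|\ge2^{-R-2}n^{-2k}$. The coefficient of $x$ in the linear terms is at most

$$
-K^{-2}\,2^{-R-2}\,n^{-2k}+nK^2\,4^{-R}.
$$

This is negative when $2^R>4K^4n^{2k+1}$. The latter holds with probability tending to one, because $R$ is of order $n$ and $k\le2\sqrt n$. Hence $L_n(xb)\to-\infty$. ∎

### S6 Proof of Theorem 5

We use the following theorem of Wagner and Welzl (2001). If $Z_1,\dots,Z_m$ are independent with a common absolutely continuous law on $\mathbb R^d$, then

$$
pr\{0\in\operatorname{conv}(Z_1,\dots,Z_m)\}\le pr\{\mathrm{Bin}(m-1,1/2)\ge d\}.\tag{9}
$$

This extends to every law that puts no mass on any hyperplane through the origin. The points are then almost surely in general position, so an origin in their convex hull is an interior point. It remains so under small perturbations. Adding vanishing Gaussian noise and applying Fatou's lemma gives (9).

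Put $W_i=T_iX_i$. If $L_n$ has a unique minimizer $b$, there is at least one event, since otherwise $L_n$ is linear. The first order condition is

$$
V:=\sum_{Y_i=0}w_i\tilde S_iW_i=\sum_{Y_i=1}w_i\big(1-\tilde S_i+e^{-W_i^\top b}\big)W_i.\tag{10}
$$

By (C.3), all coefficients on the right are positive.

Condition on the working models, on all $Y_i$, and on the records of the non-events. This fixes $V$. The vectors $W_i$ of the $m$ events remain independent and identically distributed. Choose a subspace of dimension $p-1$ orthogonal to $V$. By (10), the origin lies in the convex hull of the projections of these $W_i$ onto that subspace.

By (C.1), the projected law puts no mass on any hyperplane through the origin. Inequality (9) therefore bounds the conditional probability of a unique minimizer by $pr\{\mathrm{Bin}(m,1/2)\ge p-1\}$. Averaging over $m\sim\mathrm{Bin}(n,\varrho)$ completes the proof. ∎
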